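# Reverse Channel Coding Is Hard Even When Sampling Is Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

Agustsson and Theis (2020) proved that a sample from an arbitrary distribution cannot be communicated in time polynomial in its divergence from a prior. Their hard distributions, however, cannot even be sampled. We show that communication itself is hard. We study uniform or Gaussian noise that is linearly transformed and wrapped onto the $D$-dimensional torus, so that sampling is trivial and the prior is uniform. If the shortest vector problem is hard to approximate within subexponential factors, polynomial-time schemes cannot simulate these channels with $O(D^{2-\delta})$ bits for any $\delta>0$, even when the divergence is at most one bit. For a larger constant divergence, this holds at any total variation error below 1. The exponent is optimal, since universal quantization with lattice reduction has overhead $O(D^2)$. For quantum algorithms we prove an equivalence: the number of bits needed per coefficient is, up to constant factors, the logarithm of the achievable lattice approximation factor.

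## 1 Introduction

Reverse channel coding allows a compression system to replace quantization with noise. A sender who knows a distribution $q$ can make a receiver output a sample from it using little more than $D_{\rm KL}[q\|p]$ bits, where $p$ is a shared prior [17, 19]. General methods for doing so are slow, and fast methods are known only for special distributions.

Agustsson and Theis [1, Lemma 1] offered an explanation. If $RP\ne NP$, no algorithm with access to samples from $p$ can sample an arbitrary $q$ within total variation distance $1/12$ in time polynomial in $D_{\rm KL}[q\|p]$. Their proof uses targets that the sender cannot sample at all, and the length of the message plays no role in it. Noise used in compression, in contrast, is chosen to be easy to sample. For such noise the question is how many bits an efficient sender needs.

We answer this question, up to $D^{o(1)}$ factors in the worst-case overhead, for uniform and Gaussian noise on the torus. In Section 3 we give a lower bound that strengthens the earlier conclusion in four ways.

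| | Earlier results [1, 10] | Theorem 1 |
|---|---|---|
| Target | hard to sample | linear image of uniform or Gaussian noise, modulo 1 |
| Divergence | grows with the dimension | constant |
| Error | $1/12$ | any constant below 1 |
| Bits ruled out | message length not considered | $O(D^{2-\delta})$, with optimal exponent |

Our hypothesis is the worst-case hardness of lattice problems, which is stronger than $RP\neq NP$. In Section 4 we show that a lattice hypothesis is necessary, because better lattice algorithms yield better coding schemes.

## 2 Related work

Li and El Gamal [19] simulate any channel of mutual information $I$ with $I+\log(I+1)+O(1)$ bits when computation is free. Flamich and Wells [10] strengthened the lemma of [1] by replacing $D_{\rm KL}$ with the Rényi divergence $D_\infty$, keeping the same intractable targets. They also showed that about $2^{(D_{\rm KL}+O(1))/\varepsilon}$ candidates suffice for error $\varepsilon$ if the density ratio can be evaluated. Block and Polyanskiy [5] and Goc and Flamich [12] bound the number of candidates from below. These bounds concern algorithms that select among samples of $p$, and they are constant when $D_\infty$ and $\varepsilon$ are. We allow arbitrary encoders and decoders.

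Cryptographic barriers to lossless compression go back to the observation that pseudorandom strings cannot be compressed efficiently [13]. Haitner, Mazor and Silbak [16] proved a converse. There the information is superlogarithmic and the difficulty lies in entropy coding. Closer to our setting, Bun et al. [8] used rerandomizable encryption to show that correlated sampling is hard for samplable distributions. Their task involves no messages.

Our proof combines several known ideas. The channel is a mod-lattice channel [11] whose noise resembles a ciphertext in Regev's cryptosystem [25]. Its information is bounded by a smoothing calculation in the spirit of [21]. The switch from a uniform matrix to a noisy low-rank matrix is due to Goldwasser et al. [14]. Passing to an indistinguishable mode in which many keys are possible is standard in leakage-resilient and incompressible encryption [7, 15, 22], and our last step is a two-source extractor bound as in [9]. Our upper bounds use universal quantization [26], its Gaussian version [1, Appendix C], and lattice reduction [3, 18]. To our knowledge, the resulting bounds for channel simulation are new.

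## 3 Communicating samples that are easy to draw

### 3.1 Wrapped noise channel

Let $\mathbb T=\mathbb R/\mathbb Z$ and let $p$ be the uniform distribution on $\mathbb T^D$. Let $\xi\in\mathbb R^D$ have independent entries that are either all uniform on $[-0.5,0.5)$ or all standard normal. Our theorems hold for both choices. An invertible rational matrix $G$ defines the channel

$$Z=x+G\xi \bmod 1 .$$

Write $q_{G,x}$ for the law of $Z$, and put

$$I(G)=D_{\rm KL}[q_{G,x}\|p],\qquad \Delta(G)=D_{\rm TV}[q_{G,x},p].$$

Neither quantity depends on $x$. The first is the mutual information for a uniform input. The second is the error of a receiver that gets no message and outputs a sample of $p$. For a scalar $\tau$, the values $I(\tau)$ and $\Delta(\tau)$ refer to the case $D=1$.

A *scheme* consists of an encoder $(G,x,R)\mapsto m\in\{0,1\}^*$ and a decoder $(G,m,R)\mapsto Z$. Here $R$ is an unlimited table of shared random bits, and both parties may also use private randomness. If $\tilde q_{G,x}$ is the law of the output, the scheme's *error* and *cost* on $G$ are

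$$\mathbb E\, D_{\rm TV}[\tilde q_{G,X},q_{G,X}]\quad\text{and}\quad \mathbb E|m|,\qquad X\sim p .$$

Real numbers are read and written digit by digit. A scheme is *efficient* if it runs in time polynomial in the bit length of $G$ and the number of output digits requested.

A *$(k,\varepsilon,C)$-scheme* has error at most $\varepsilon$ and cost at most $C(D)$ on every $G$ of sufficiently large dimension with $I(G)\le k$. Nothing is required of its output on other matrices.

We call the constants $(k,\varepsilon)$ *admissible* if some rational $\tau\in(0,1)$ satisfies $I(\tau)<k$ and $0<\varepsilon<\Delta(\tau)$. For uniform noise this means $0<\varepsilon<1-2^{-k}$. For either noise, every $\varepsilon\in(0,1)$ is admissible with a large enough constant $k$. The pair $(1/4,1/12)$ is admissible for both. In the Gaussian case, take $\tau=1/4$, for which the Fourier series of the density gives $I(\tau)<0.23$ and $\Delta(\tau)>0.14$.

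### 3.2 Lower bounds

Let $\lambda_1\le\dots\le\lambda_d$ be the successive minima of a $d$-dimensional lattice. The problem $\mathrm{GapSVP}_\gamma$ is to distinguish $\lambda_1\le1$ from $\lambda_1>\gamma(d)$. The problem $\mathrm{SIVP}_\gamma$ is to find $d$ independent lattice vectors of length at most $\gamma(d)\lambda_d$. Known polynomial-time algorithms only reach $\gamma=2^{d^{1-o(1)}}$.

**Theorem 1.** *Let $(k,\varepsilon)$ be admissible.*

*(a) If $\mathrm{GapSVP}_\gamma\notin BPP$ for every polynomial $\gamma$, there is no efficient $(k,\varepsilon,O(D\log D))$-scheme.*

*(b) If $\mathrm{GapSVP}_\gamma\notin BPP$ for $\gamma=2^{d^a}$ and every $a\in(0,1)$, there is no efficient $(k,\varepsilon,O(D^{2-\delta}))$-scheme for any $\delta>0$.*

The proof is in Appendix B. An unbounded encoder simulates the same channels with $O(1)$ bits [19].

Since $k$ is constant, the theorem also excludes running times that are polynomial in the input size and depend *arbitrarily* on the divergence. The hard matrices have entries of $O(D)$ bits. In particular, no efficient algorithm can choose a suitable sample from a shared list drawn from $p$, since its index would take $O(\log D)$ bits. For Gaussian noise the hard instances also have bounded $D_\infty$, so both conclusions extend to the setting of [10].

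### 3.3 Hiding a frequency

We construct a channel whose information sits in one secret linear combination of the coefficients. Fix $\tau$, and take positive integers $n,M,B,Q$ with

$$D=2n+1,\qquad M\ge D,\qquad Q\ge (DM)^5B. \tag{1}$$

Residues modulo $Q$ are represented in $\{0,\dots,Q-1\}$. Given $A\in\mathbb Z_Q^{n\times n}$, draw $s$ uniformly from $\{0,\dots,M-1\}^n$ and $e$ uniformly from $\{-D^3MB,\dots,D^3MB\}^n$. Set $b=A^\top s+e \bmod Q$ and

$$G=\begin{pmatrix}\rho I_n&0&0\\ \rho A/Q&\sigma I_n&0\\ \rho b^\top/Q&0&\tau\end{pmatrix},\qquad \rho=2DM,\quad \sigma=\frac1{DM}. \tag{2}$$

The secret frequency is the integer vector

$$w=\big(\lfloor (A^\top s-b)/Q\rceil,\,-s,\,1\big). \tag{3}$$

Since $\|e\|_\infty<Q/2$, we have $G^\top w=(\rho e/Q,\,-\sigma s,\,\tau)$. By (1), the first $2n$ entries have magnitude at most $1/D$. Therefore

$$\langle w,G\xi\rangle=\tau\xi_D+\zeta,\qquad \mathbb E\,\zeta^2\le 1/D. \tag{4}$$

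An accurate scheme must reproduce the nonuniform distribution of (4) modulo 1. Our first lemma says that the channel carries almost no other information.

**Lemma 1.** *If $A$ is uniform, then with probability $1-O(D^{-1/2})$,*

$$I(G)\le I(\tau)+2D^{-1/2},\qquad \Delta(G)\le\Delta(\tau)+D^{-1/4}.$$

*For Gaussian noise, the first inequality also holds with $D_\infty$ in place of $D_{\rm KL}$ on both sides.*

Call a random matrix $A$ *lossy* if $A=SH+F \bmod Q$, where $S\in\mathbb Z_Q^{n\times d}$, $H\in\mathbb Z_Q^{d\times n}$, and $\max_{ij}|F_{ij}|\le B$ with probability $1-o(1)$. For lossy $A$, about $M^n/Q^d$ frequencies are consistent with $G$, and a short message cannot serve them all. An accurate scheme with short messages therefore distinguishes uniform matrices from lossy ones.

**Lemma 2.** *Fix $\eta>0$. Given a scheme and an integer $L\geq0$, let $\bar\varepsilon$ be its average error on (2) and let $\beta=\Pr[|m|>L]$, both for uniform $A$. There is a test that takes $A$ as input, runs the scheme once, and otherwise takes time $\mathrm{poly}(n,\log Q)$. Its acceptance probability for uniform $A$ exceeds that for lossy $A$ by at least*

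$$\Delta(\tau)-\eta-\bar\varepsilon-\beta-\sqrt{2^{L+1}Q^d/M^n}-o(1)\qquad(n\to\infty).$$

Both lemmas are unconditional. The lattice hypothesis is used only to rule out such a test.

## 4 Communicating samples with universal quantization

### 4.1 Upper bounds

Let $\Lambda=G^{-1}\mathbb Z^D$. To simulate the channel, the sender may choose any $y\in G^{-1}x+\Lambda$ and transmit $y+\xi$. The receiver then applies $G$ and reduces modulo 1. The cost is controlled by the size of a box containing $y$.

**Lemma 3.** *Suppose both parties know orthonormal vectors $u_1,\dots,u_D$ and, for each $i$, an interval of length $\ell_i$ containing $\langle y,u_i\rangle$. Then universal quantization communicates an exact sample of $y+\xi$ at an expected cost of at most*

$$\sum_i\log^+\ell_i+D\log D+4D .$$

Lattice reduction finds a good box.

**Theorem 2.** *(a) There is an efficient scheme which, for every $G$, has error at most $2^{-D}$ and cost at most*

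$$I(G)+D^2/4+D\log D+6D .$$

*(b) If $\mathrm{SIVP}_\gamma$ can be solved in randomized polynomial time, there is an efficient scheme with error at most $2^{-D}$ and cost $O\big(D\,(I(G)+\log\gamma(D)+\log (2D))\big)$. The same implication holds for quantum algorithms and quantum encoders.*

Both schemes are exact in real arithmetic. Appendix C contains the proofs.

### 4.2 Tightness

Theorem 2(a) shows that the exponent 2 in Theorem 1(b) cannot be increased.

Theorem 2(b) shows that the conclusion of Theorem 1(a) *implies* that SIVP is hard within every polynomial factor. Deriving that conclusion from $RP\ne NP$ alone would therefore base (infinitely-often) one-way functions on $RP\neq NP$, by Ajtai's reduction [2].

If the parties may use quantum computers, with messages remaining classical, the bounds meet at every scale.

**Theorem 3.** *Let $(k,\varepsilon)$ be admissible. Let $J$ be a nondecreasing, polynomial-time computable integer function with $\log D\le J(D)\le D$ and $J(2D)=O(J(D))$. An efficient quantum $(k,\varepsilon,O(DJ(D)))$-scheme exists if and only if $\mathrm{SIVP}_\gamma$ can be solved in quantum polynomial time for some $\gamma=2^{O(J(d))}$.*

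For the random channel (2), we can also determine the leading constant of the cost. The assumption here is the hardness of learning with errors (LWE), defined in Appendix B.

**Corollary 1.** *Let $Q=2^d$, $n=d^2$, $M=2^{\lceil\log^2d\rceil}$ and $B=\lfloor Q/(DM)^5\rfloor$, and let $A$ be uniform. Assume that efficient algorithms have negligible advantage against LWE with $\alpha=B/(dQ)$. Then:*

*(i) Universal quantization simulates (2) exactly with $(1+o(1))\,n\log M$ bits.*

*(ii) For each $\delta>0$, every efficient scheme whose messages have at most $(1-\delta)\,n\log M$ bits has average error at least $\Delta(\tau)-o(1)$.*

By Lemma 1, an empty message already achieves error $\Delta(\tau)+o(1)$. An efficient sender who saves any constant fraction of the bits used by universal quantization thus does asymptotically no better than one who sends nothing.

## 5 Conclusion

An efficient sampler, a uniform prior and a bounded divergence do not suffice for efficient reverse channel coding. For wrapped uniform and Gaussian noise, the attainable cost is governed by lattice approximation. Under the hypothesis of Theorem 1(b), the worst-case overhead has exponent exactly 2.

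The densities of our hard channels are difficult to evaluate. This is unavoidable at bounded divergence, since otherwise the algorithm of [10] would apply. Our results do not settle the complexity of simulating unwrapped Gaussian channels with logarithmic overhead. It also remains open whether Theorem 3 holds classically, where our lower bound uses GapSVP and our upper bound uses SIVP.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $D$, $d$ | Dimension of the channel, and of the lattice problem |
| $\log$, $\log^+$ | Binary logarithm and its positive part |
| $\lfloor\cdot\rceil$ | Coordinatewise rounding |
| $h[\cdot]$ | Differential entropy in bits |
| $D_\infty$ | Logarithm of the essential supremum of the density ratio |
| $\Lambda^*$ | Dual lattice |

## Appendix B: Proofs of the lower bounds

An LWE sample with secret $t\in\mathbb Z_Q^d$ is a pair $(v,\ \langle v,t\rangle/Q+\chi \bmod 1)$. Here $v$ is uniform on $\mathbb Z_Q^d$ and $\chi$ has density $\alpha^{-1}\exp(-\pi\chi^2/\alpha^2)$. The LWE problem is to distinguish polynomially many such samples, with a common uniform secret, from uniform elements of $\mathbb Z_Q^d\times\mathbb T$.

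We use the following known result. It combines the search-to-decision reduction of [20, Theorem 3.1] with the worst-case reductions of Peikert [23] and Regev [25]; see also [6, Section 2].

**Theorem 4** ([20, 23, 25]). *Let $Q$ be a power of two with $\log Q\le\mathrm{poly}(d)$, and let $d/Q\le\alpha\le1/d$. Suppose a polynomial-time algorithm has inverse-polynomial advantage against LWE for all large $d$. Then for some $\gamma=\tilde O(d/\alpha)$:*

*(i) If the algorithm is classical and $Q=2^d$, then $\mathrm{GapSVP}_\gamma\in BPP$.*

*(ii) Whether the algorithm is classical or quantum, $\mathrm{SIVP}_\gamma$ can be solved in quantum polynomial time.*

### Proof of Lemma 1

Let $f$ be the density of the difference of two independent copies of $\xi_1$, and write $f_c(y)=f(y/c)/c$. The function $f$ is even and nonincreasing on $[0,\infty)$, and $f(0)\le1$. Compare each term with $j\ne0$ below to the integral over the adjacent interval nearer to zero. For $\theta>0$ and $\kappa\in[0,1]$, this gives

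$$\theta\sum_{j\in\mathbb Z}f(j\theta)\exp(\kappa|j\theta|)\le \theta+\exp(\kappa \theta)\int f(y)\exp(\kappa|y|)\,dy. \tag{5}$$

For $\kappa=0$ the right side is $1+\theta$. For $\theta\le1$ it is $1+\theta+O(\kappa)$, because $\exp(\kappa|y|)\le1+\kappa\exp|y|$.

Let $Y\in\mathbb T^{2n}$ consist of the first $2n$ coordinates of $G\xi \bmod 1$. Let $W(A)$ be the squared $L^2$ norm of its density. This is the sum, over all integer points, of the density of the difference of two independent unwrapped copies. Hence

$$W(A)=\sum_{u,t\in\mathbb Z^n}\ \prod_{i=1}^n f_\rho(u_i)\prod_{j=1}^n f_\sigma\big(t_j-(Au)_j/Q\big).$$

By (5), the terms with $u=0$ contribute at most $\rho^{-n}(1+1/\sigma)^n=((1+\sigma)/2)^n$.

For $u\ne0$, let $g=\gcd(u_1,\dots,u_n,Q)\le\|u\|_1$. The residues $(Au)_j \bmod Q$ are independent and uniform on the multiples of $g$. Using (5) again,

$$\mathbb E\sum_{t_j\in\mathbb Z}f_\sigma\big(t_j-(Au)_j/Q\big)=\frac gQ\sum_{i\in\mathbb Z}f_\sigma(ig/Q)\le1+\frac g{\sigma Q}\le\exp\Big(\frac{\|u\|_1}{\sigma Q}\Big).$$

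The product over $j$ is at most $\exp(\kappa\|u\|_1/\rho)$, where $\kappa=n\rho/(\sigma Q)\le 2n/(DM)^3$. The resulting sum over $u$ factorizes. Applying (5) with $\theta=1/\rho$ gives

$$\mathbb E\,W(A)\le\Big(\frac{1+\sigma}2\Big)^n+\big(1+1/\rho+O(\kappa)\big)^n=1+O(1/D),$$

where we used $M\ge D$.

Since $W(A)\ge1$, Markov's inequality shows that $W(A)\le1+D^{-1/2}$ with probability $1-O(D^{-1/2})$. On this event, the Kullback–Leibler divergence of $Y$ from uniform is at most $\log W(A)\le2D^{-1/2}$. Its total variation distance from uniform is at most $\sqrt{W(A)-1}\le D^{-1/4}$.

Given $\xi_1,\dots,\xi_{2n}$, the last coordinate of $G\xi$ is a translate of $\tau\xi_D$. Its conditional law given $Y$, taken modulo 1, is therefore a mixture of translates of $\tau\xi_D \bmod 1$. By convexity, this law has divergence at most $I(\tau)$ and distance at most $\Delta(\tau)$ from uniform. The chain rule and the triangle inequality give the two claimed bounds.

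For Gaussian noise, the density of $Y$ has positive Fourier coefficients and so is largest at zero. Its value there is $W(A)$ with $f$ replaced by the standard normal density, and the same estimates apply. A mixture of translates of a density has no larger supremum than that density. This proves the claim for $D_\infty$. ∎

### Proof of Lemma 2

Choose a continuous piecewise linear function $\varphi:\mathbb T\to[0,1]$, with rational breakpoints and values, such that

$$\mathbb E\,\varphi(\tau\xi_1)-\mu\ge\Delta(\tau)-\eta,\qquad \mu=\int_{\mathbb T}\varphi .$$

To obtain it, approximate in $L^1$ the indicator of the set where the bounded density of $\tau\xi_1 \bmod 1$ exceeds 1. The function $\varphi$ is Lipschitz and does not depend on $n$.

On input $A$, the test draws $s$ and $e$ and forms $G$ and $w$ by (2) and (3). It runs the scheme on $G$ and $X\sim p$, generating the bits of $X$ and $R$ as they are requested. It accepts with probability $\mu+\psi\in[0,1]$, where

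$$\psi=\big(\varphi(\langle w,Z-X\rangle)-\mu\big)\,\mathbf 1[|m|\le L].$$

Polynomial precision suffices to implement this up to $o(1)$.

*Uniform $A$.* Given $(G,w,X)$, the output has law $\tilde q_{G,X}$, because the scheme does not see $w$. Replacing this law by $q_{G,X}$ changes the mean of $\varphi$ by at most $\bar\varepsilon$ on average. Dropping the indicator changes the mean of $\psi$ by at most $\beta$. By (4),

$$\mathbb E\psi\ge\mathbb E\,\varphi(\langle w,G\xi\rangle)-\mu-\bar\varepsilon-\beta\ge\Delta(\tau)-\eta-\bar\varepsilon-\beta-O(D^{-1/2}). \tag{6}$$

*Lossy $A$.* Now $b=H^\top S^\top s+F^\top s+e \bmod Q$. Suppose all $|F_{ij}|\le B$, so that $\|F^\top s\|_\infty\le nMB$. Adding $F^\top s$ then changes the law of $e$ by at most $n\cdot nMB/(2D^3MB)\le1/D$ in total variation.

Both $G$ and $w$ are functions of $(A,b,s)$. At a cost of $o(1)$ in $\mathbb E\psi$, we may therefore use

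$$b=H^\top(S^\top s)+e \bmod Q$$

in (2) and (3) instead.

Condition on $S,H,F,e$ and $S^\top s \bmod Q$. This fixes $G$. The vector $s$ is uniform on a fibre $\mathcal S$ of the map $s\mapsto S^\top s \bmod Q$, and it is independent of $(X,m,Z)$. Write $w_s$ for the frequency (3) belonging to $s$, and define

$$\Phi(y)=\frac1{|\mathcal S|}\sum_{s\in\mathcal S}\big(\varphi(\langle w_s,y\rangle)-\mu\big).$$

For $s\ne s'$, the integer vectors $w_s$ and $w_{s'}$ are distinct and both end in 1, so they are linearly independent. The map $y\mapsto(\langle w_s,y\rangle,\langle w_{s'},y\rangle)$ is then a surjective homomorphism $\mathbb T^D\to\mathbb T^2$, and it sends $p$ to the uniform distribution. The summands of $\Phi$ are thus centered and pairwise independent under $p$, and

$$\int\Phi^2\,dp\le1/|\mathcal S|. \tag{7}$$

Under the same conditioning, define the subprobability measure $\nu(E)=\Pr[Z-X\in E,\ |m|\le L]$. Let $Z_{m,R}$ denote the decoder's output on a fixed message $m$. Its law does not depend on $x$. Bounding the probability of each message by 1, we obtain

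$$\nu(E)=\mathbb E_R\sum_{|m|\le L}\int \Pr[m\mid x,R]\,\Pr[Z_{m,R}-x\in E\mid R]\,dx\le2^{L+1}p(E). \tag{8}$$

By Cauchy–Schwarz, (7) and (8), the conditional mean of $\psi$ is

$$\int\Phi\,d\nu\le\Big(\int\Phi^2d\nu\Big)^{1/2}\le\sqrt{2^{L+1}/|\mathcal S|}.$$

There are at most $Q^d$ fibres, so $\mathbb E[1/|\mathcal S|]\le Q^d/M^n$. Jensen's inequality gives $\mathbb E\psi\le\sqrt{2^{L+1}Q^d/M^n}+o(1)$ for lossy $A$. Subtracting this from (6) proves the lemma. ∎

### Proof of Theorem 1

Suppose an efficient $(k,\varepsilon,C)$-scheme exists. Let $\tau$ witness admissibility, and put $\eta=(\Delta(\tau)-\varepsilon)/4$.

We will choose $n\ge d$, $M$, and a power of two $Q$, with $n$ and $\log Q$ polynomial in $d$. With $B=\lfloor Q/(DM)^5\rfloor$, they will satisfy, for all large $d$,

$$M\ge D,\qquad B\ge d^2,\qquad 4d\log Q\le n\log M,\qquad C(D)\le\tfrac\eta2\,n\log M. \tag{9}$$

We first show that (9) yields a lattice algorithm. Take $L=\lfloor\frac12n\log M\rfloor$. By Lemma 1, $I(G)\le k$ with probability $1-o(1)$ for uniform $A$. Hence $\bar\varepsilon\le\varepsilon+o(1)$, and Markov's inequality gives $\beta\le\eta+o(1)$. Also $2^{L+1}Q^d/M^n\le2M^{-n/4}$. The test of Lemma 2 therefore has advantage at least $2\eta-o(1)\ge\eta$.

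Set $\alpha=B/(dQ)$, so that $d/Q\le\alpha\le1/d$. Multiplying the second entry of an LWE sample by $Q$ and rounding gives $\langle v,t\rangle+\lfloor Q\chi\rceil \bmod Q$. The noise term exceeds $B$ in magnitude with probability at most $2\exp(-\pi d^2)$. The same operation turns a uniform element of $\mathbb T$ into a uniform residue.

For uniform $H$, let $A^{(i)}$ be the matrix whose first $i$ rows have the form $t^\top H+\text{noise}$, with independent uniform secrets and this rounded noise. Its other rows are uniform. Then $A^{(0)}$ is uniform and $A^{(n)}$ is lossy.

Given $n$ challenge samples, choose $i$ uniformly from $\{1,\dots,n\}$. Use the first entries of the samples as the columns of $H$, and their rounded second entries as row $i$. Generate the other rows as in $A^{(i)}$. The result is distributed as $A^{(i)}$ for LWE samples and as $A^{(i-1)}$ for uniform samples. Running the test on it gives advantage at least $\eta/n$ against LWE. Theorem 4 now applies with

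$$\gamma=\tilde O(d/\alpha)=\tilde O\big(d^2(DM)^5\big)=M^{O(1)}. \tag{10}$$

It remains to choose the parameters.

(a) Suppose $C(D)\le cD\log D$. Take $Q=2^d$, $n=d^2$ and $M=D^r$ for an integer $r\ge\max(4,6c/\eta)$. Since $D\le3n$, (9) holds for large $d$. Theorem 4(i) and (10) put $\mathrm{GapSVP}_\gamma$ in $BPP$ for a polynomial $\gamma$.

(b) Suppose $C(D)=O(D^{2-\delta})$, where we may assume $\delta<1$. Choose a rational $a\in(0,1)$ with $(2-a)(2-\delta)<2$. Take $Q=2^d$, $M=2^{\lceil d^a\rceil}$ and $n=4\lceil d^{2-a}\rceil$. Then $n\log M\ge4d^2$ and $C(D)=o(d^2)$, so (9) holds for large $d$. We obtain $\mathrm{GapSVP}_\gamma\in BPP$ for $\gamma=2^{O(d^a)}$, which is eventually below $2^{d^{a'}}$ for any $a'\in(a,1)$.

In each case the conclusion contradicts the hypothesis. ∎

## Appendix C: Proofs of the upper bounds and of tightness

### Proof of Lemma 3

Let $U$ be shared and uniform on $[-0.5,0.5)^D$.

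*Uniform noise.* The sender computes $K=\lfloor y-U\rceil$ and $V=K+U$. Then $V$ has the law of $y+\xi$ [26], and $\|V-y\|\le\sqrt D/2$. It transmits each $\langle V,u_i\rangle$ rounded to a multiple of $1/(2\sqrt D)$. The number of possible values is at most

$$2\sqrt D(\ell_i+\sqrt D)+2\le6D\max(1,\ell_i),$$

so $\log^+\ell_i+\log D+4$ bits suffice. The receiver obtains a vector $V'$ with $\|V'-V\|\le1/4$. It recovers $K=\lfloor V'-U\rceil$, and hence $V$.

*Gaussian noise.* By rotational invariance, we may treat the coordinates $y_i=\langle y,u_i\rangle$ separately. Let $T_i$ be shared, independent, and distributed as twice a $\chi$ variable with three degrees of freedom. Then $T_iU_i$ is standard normal [24]. With $K_i=\lfloor y_i/T_i-U_i\rceil$, the value $T_i(K_i+U_i)$ therefore has law $\mathcal N(y_i,1)$.

Given $T_i$ and $U_i$, the index $K_i$ lies in a known range of at most $\ell_i/T_i+2$ integers. Since $\mathbb E[1/T_i]=1/\sqrt{2\pi}$, Jensen's inequality bounds its expected cost by

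$$1+\log(\ell_i/\sqrt{2\pi}+2)\le\log^+\ell_i+3. \qquad∎$$

### Proof of Theorem 2

We first work in real arithmetic. Wrapping a distribution onto a torus cannot increase its differential entropy, because the wrapped density dominates the original one pointwise.

(a) Both parties compute the same LLL-reduced basis of $\Lambda=G^{-1}\mathbb Z^D$. Let $u_i$ and $\ell_i$ be the directions and lengths of its Gram–Schmidt vectors. Then $\ell_{i+1}\ge\ell_i/\sqrt2$ [18]. Subtracting multiples of the basis vectors in reverse order [3], the sender finds $y\in G^{-1}x+\Lambda$ with $\langle y,u_i\rangle\in[0,\ell_i)$ for all $i$. The parties then apply Lemma 3.

If all $\ell_i\le1$, the cost bound follows. Otherwise let $j$ be the first index with $\ell_j>1$. For $i\ge j$ we have $\log\ell_i\ge-(i-j)/2$, so

$$\sum_i\log^+\ell_i\le\sum_{i\ge j}\log\ell_i+\frac{D(D-1)}4. \tag{11}$$

Let $\Pi$ be the orthogonal projection onto the span of $u_j,\dots,u_D$. It maps $\mathbb R^D/\Lambda$ onto the torus $\Pi\mathbb R^D/\Pi\Lambda$, which has volume $\prod_{i\ge j}\ell_i$, and it preserves uniformity. The covariance of $\Pi\xi$ is at most the identity. Data processing and the Gaussian entropy bound give

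$$I(G)\ge\sum_{i\ge j}\log\ell_i-h[\Pi\xi]\ge\sum_{i\ge j}\log\ell_i-\frac D2\log(2\pi\mathrm e). \tag{12}$$

Since $\frac12\log(2\pi\mathrm e)<2.05$, Lemma 3 together with (11) and (12) bounds the cost by $I(G)+D^2/4+D\log D+5.8D$.

(b) Let $w\in\mathbb Z^D$ be nonzero. The map $z\mapsto\langle w,z\rangle$ sends $p$ to the uniform distribution on $\mathbb T$, and $\langle w,G\xi\rangle$ has variance at most $\|G^\top w\|^2$. As in (12),

$$I(G)\ge-\log\big(\sqrt{2\pi\mathrm e}\,\|G^\top w\|\big).$$

The dual lattice $\Lambda^*=G^\top\mathbb Z^D$ therefore has $\lambda_1(\Lambda^*)\ge2^{-I(G)}/\sqrt{2\pi\mathrm e}$. Banaszczyk's inequality $\lambda_D(\Lambda)\lambda_1(\Lambda^*)\le D$ [4] gives $\lambda_D(\Lambda)\le\sqrt{2\pi\mathrm e}\,D\,2^{I(G)}$.

The sender solves $\mathrm{SIVP}_\gamma$ on $\Lambda$ and expands $G^{-1}x$ in the resulting vectors. Subtracting the nearest integer from each coefficient yields $y\in G^{-1}x+\Lambda$ with $\|y\|\le D\gamma\lambda_D(\Lambda)/2$. The sender transmits in unary the least integer $t\ge0$ with $\|y\|_\infty\le2^t$. It then applies Lemma 3 with the standard basis and $\ell_i=2^{t+1}$. The cost bound follows from $t\le I(G)+\log\gamma+O(\log 2D)$.

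Only the sender runs the SIVP algorithm, so its output need not be reproducible. The sender repeats it polynomially many times and keeps the best independent set of lattice vectors, including the columns of $G^{-1}$ as a candidate. Failure then has exponentially small probability and leaves the message polynomially long. It adds $O(1)$ to the cost and does not affect the output law.

*Finite precision.* Let $N\ge D$ be the bit length of $G$. The norms of $G$ and $G^{-1}$, and the numbers $\ell_i^{\pm1}$, are at most $2^{\mathrm{poly}(N)}$. Shifting $\xi$ by a vector $v$ changes its law by at most $\|v\|_1$ in total variation. Truncating $x$ to $P$ digits therefore changes $q_{G,x}$ by at most $2^{\mathrm{poly}(N)-P}$.

A bound of the same form holds if the digits of $Z$ after the first $P$ are replaced by random digits. This operation averages the density over dyadic cells. Its effect in $L^1$ is at most $2^D$ times the largest effect of a shift by at most $2^{-P}$ per coordinate. Choose $P=\mathrm{poly}(N)$ so that each of these two errors is below $2^{-D-2}$.

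For rational $x$, the vector $y$ is computed exactly. The deterministic ranges in the uniform case of Lemma 3 may be enlarged by one value at each end without affecting its bound. All remaining discrete decisions are roundings of polynomially many random quantities: the indices, the frame coordinates, the ends of the Gaussian index ranges, and the first $P$ output digits.

Outside an event of probability $2^{-\mathrm{poly}(N)}$, with a polynomial of our choice, all $T_i^{\pm1}$ are at most $2^{\mathrm{poly}(N)}$. Given such $T_i$, each rounded quantity is a nonconstant affine function of a vector that is uniform on a cube. Both its magnitude and its density are at most $2^{\mathrm{poly}(N)}$. It therefore lies within $2^{-P'}$ of a rounding boundary with probability at most $2^{\mathrm{poly}(N)-P'}$.

With polynomially many working digits, all decisions thus agree with those of the exact scheme except with a probability that we can make as small as $2^{-\mathrm{poly}(N)}$. This keeps the total error below $2^{-D}$ and adds less than $0.2$ to the cost. ∎

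### Proof of Theorem 3

If $\mathrm{SIVP}_\gamma$ can be solved with $\gamma=2^{O(J)}$, Theorem 2(b) gives the required scheme.

Conversely, suppose an efficient quantum scheme has cost $C(D)\le cDJ(D)$. Lemma 2 still applies, since (8) uses only that the message is classical. In the proof of Theorem 1, take

$$n=40d,\qquad M=2^{rJ(D)},\qquad Q=M^{10},$$

with an integer $r\ge\max(2,6c/\eta)$. Then $M\ge D^2$, $B\ge D^5$ and $4d\log Q=n\log M$, and (9) holds. By Theorem 4(ii) and (10), $\mathrm{SIVP}_\gamma$ can be solved in quantum polynomial time for $\gamma=2^{O(J(80d+1))}=2^{O(J(d))}$. ∎

### Proof of Corollary 1

(i) The matrix (2) is lower triangular. The sender can therefore choose $z\in\mathbb Z^D$, one coordinate at a time, so that $y=G^{-1}(x+z)$ satisfies $y_i\in[0,1/G_{ii})$. Lemma 3 gives cost $n\log(DM)+O(D\log D)=(1+o(1))\,n\log M$.

(ii) Apply Lemma 2 with $L=\lfloor(1-\delta)n\log M\rfloor$. Then $\beta=0$ and

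$$2^{L+1}Q^d/M^n\le2^{1+d^2-\delta d^2\log^2d}=o(1).$$

By the LWE assumption and the row-by-row argument in the proof of Theorem 1, the test has advantage $o(1)$. Hence $\bar\varepsilon\ge\Delta(\tau)-\eta-o(1)$ for every fixed $\eta>0$, which proves the claim. ∎
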